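# Optimal trade-offs between the oracles of a split constraint operator under metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems $\min f(x)+g(x)+h(Mx)$ with smooth $f$, including minimization under constraints $Mx=b$. The optimality operator is globally metrically subregular with a known constant $\kappa$. The operator $M$ is a sum of pieces $M_e$ with $\|M_e\|\le a_e$, and piece $e$ may be called $kN_e$ times, where $N_e\ge1$. Proximal steps are not counted and the dimension is unrestricted. We prove that the best relative error is $\exp(-\Theta(k/\Lambda))$, up to constant factors, whenever $\Lambda$ exceeds a universal constant. Here $\Lambda$ is the $\ell_1$ norm of $(\kappa a_e/N_e)_e$ for deterministic methods and its $\ell_2$ norm for randomized methods. When the pieces are blocks of a matrix and $g,h$ are not assumed separable, these norms become a spectral norm and a largest row or column norm. No linear span assumption is made.

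## 1 Introduction

### 1.1 Context, motivation, objectives, and contributions

The work [Report] bounds from below the complexity of minimizing a smooth convex function under constraints $Mx=b$, when the gradient of the Lagrangian is metrically subregular. Its oracle applies the whole of $M$. It leaves open the gap to the upper bounds, non-smooth terms, and the stochastic setting.

At a large scale, $M$ is usually assembled from pieces with very different norms and costs. Stochastic methods sample these pieces, and sliding methods visit them at different frequencies. The complexity is then a set of feasible budgets, one budget per piece. This leads to our research question:

> *If each piece of the constraint operator has its own budget of calls, what is the best linear rate under metric subregularity, with and without randomization?*

Theorem 2 answers it up to universal constants, for global subregularity with known $\kappa$, free proximal steps, and unrestricted dimension. Let $M=M_1+\dots+M_n$ with $\|M_e\|\le a_e$, and allow $kN_e$ calls to $M_e$, where $N_e\ge1$. If $\Lambda$ is at least a universal constant, the optimal error decays as $\exp(-\Theta(k/\Lambda))$, where
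$$\Lambda_{\rm det}=\kappa\sum_e\frac{a_e}{N_e},\qquad \Lambda_{\rm ran}=\kappa\Big(\sum_e\frac{a_e^2}{N_e^2}\Big)^{1/2}.$$
The theorem also covers every arrangement of the pieces into blocks, for non-separable $g$ and $h$.

For sums in which every $\kappa a_e$ exceeds a universal constant, there are two consequences.

- The optimal total number of calls per digit of accuracy has order $\kappa(\sum a_e^{1/2})^2$ for deterministic methods and $\kappa(\sum a_e^{2/3})^{3/2}$ for randomized methods.
- For large $n$, the individual complexities $\kappa a_e$ cannot be attained simultaneously. The unavoidable overheads have orders $n$ and $\sqrt n$ respectively, however widely the norms are separated.

Section 2 formulates the problem and reviews the literature. Section 3 gives the algorithms and Section 4 the lower bounds.

### 1.2 Preliminaries

All spaces are Euclidean. We write $\mathcal I_b$ for the indicator of $\{b\}$, and $\|z\|_B^2=\langle z,Bz\rangle$ for $B\succeq0$. The letters $c,C$ denote positive universal constants, and $C_0=80000$. We use three standard facts.

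1. If $F$ is maximal monotone and $\mu>0$, there is a unique $z^\circ$ with $\mu(z^0-z^\circ)\in F(z^\circ)$. It satisfies $\|z^0-z^\circ\|\le\operatorname{dist}(z^0,F^{-1}(0))$.
2. A nonnegative matrix has nonnegative leading singular vectors. A symmetric nonnegative matrix $W$ has a positive vector $q$ with $Wq\le\|W\|q$, by Perron–Frobenius on each irreducible component.
3. If a Haar orthogonal map is revealed on a subspace, its restriction to the orthogonal complement is conditionally uniform.

## 2 Problem formulation and related work

### 2.1 Problem class

A *splitting* consists of finitely many rows $i$, finitely many columns $j$, and $n$ pieces. Piece $e$ has a row $i(e)$, a column $j(e)$ and a bound $a_e>0$. Several pieces may share a position. Rows and columns are called *lines*, and $e\in v$ means that $v$ is the row or the column of $e$. A *plain sum* has one row and one column.

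**Problem 1.** Let $\mathcal X=\bigoplus_j\mathcal X_j$ and $\mathcal Y=\bigoplus_i\mathcal Y_i$, with blocks of any finite dimension, possibly zero. Let $M=\sum_eM_e$, where $M_e:\mathcal X_{j(e)}\to\mathcal Y_{i(e)}$ is extended by zero and $\|M_e\|\le a_e$. Let $f$ be convex and $L$-smooth, and let $g,h$ be proper, closed and convex. The problem is
$$\min_x\ f(x)+g(x)+h(Mx).$$
For $z=(x,y)$, put
$$F(z)=\big(\nabla f(x)+\partial g(x)+M^\top y,\ \partial h^*(y)-Mx\big).$$
We require that $Z^*=F^{-1}(0)$ be nonempty and that
$$\operatorname{dist}(z,Z^*)\le\kappa\operatorname{dist}(0,F(z))\quad\text{for all }z.\tag{2.1}$$

For $g=0$ and $h=\mathcal I_b$, this is the affinely constrained class of [Report].

### 2.2 Oracle, budgets, and loads

A call to piece $e$ at $(x,y)$ returns $(M_ex,M_e^\top y)$. A method knows the splitting, the dimensions, $L$, $\kappa$, $g$ and $h$, and it may evaluate $\nabla f$. Its queries and its output $\hat z$ depend arbitrarily on the past. Let $n_e$ be its number of calls to piece $e$.

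Fix budgets $N_e\ge1$. Let $W_{ij}$ be the sum of $a_e/N_e$ over the pieces at position $(i,j)$. Define the *loads*
$$\Lambda_{\rm det}=\kappa\|W\|,\qquad \Lambda_{\rm ran}=\kappa\max_v\Big(\sum_{e\in v}\frac{a_e^2}{N_e^2}\Big)^{1/2},$$
where $\|W\|$ is the spectral norm. The minimax error is
$$\operatorname{Err}(k)=\inf_{\rm methods}\ \sup_{\rm instances}\ \frac{\mathbb E\operatorname{dist}(\hat z,Z^*)^2}{\operatorname{dist}(0,Z^*)^2}.$$
The infimum is over methods with $\mathbb En_e\le kN_e$ for all $e$ on all instances. We write $\operatorname{Err}_{\rm det}$ or $\operatorname{Err}_{\rm ran}$ according to whether randomization is allowed.

### 2.3 Splitting algorithms

Linear convergence under metric subregularity is known for deterministic splitting [Liang, Fadili, and Peyré 2016] and for coordinate methods [Alacaoglu, Fercoq, and Cevher 2020]. Restarts give the optimal order for sharp bilinear problems with a single oracle [Applegate et al. 2023].

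Separate counts for separate oracles originate in gradient sliding [Lan 2016]. For $n$ possibly nonlinear operators, [Kovalev and Borodich 2024, Corollary 1] attain every individual complexity up to a factor $6^n$.

For strongly monotone sums with modulus $1/\kappa$, variance reduction uses $\tilde O(n+\kappa\sqrt n\sum a_e)$ calls to bilinear pieces [Jin, Sidford, and Tian 2022, Theorem 3]. Sampling of individual matrix entries is studied in [Carmon et al. 2020].

### 2.4 Lower complexity bounds literature

The bound of [Report] uses the matrix $(1+\rho)I-\text{shift}$ and a span assumption. Rotations remove that assumption for deterministic methods [Nemirovsky 1992; Ouyang and Xu 2019].

Matching bounds for finite sums in terms of one mean-square Lipschitz constant appear in [Han, Xie, and Zhang 2021] and [Zhou 2026], for span methods. [Nguyen et al. 2026] count evaluations separately in multiblock saddle problems. They match their counts in a bilinear regime with paired blocks, also in a span model. We know of no earlier description of the feasible budgets with constants independent of the number of pieces.

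## 3 Linear upper bounds

The algorithms combine known devices: proximal point restarts [Rockafellar 1976], gradient sliding, reflection [Malitsky and Tam 2020], stored products [Palaniappan and Bach 2016], and a pull towards a snapshot [Alacaoglu and Malitsky 2022]. We give every piece its own clock and its own pull, so that their contributions to the error simply add.

### 3.1 One epoch

Let $\Lambda$ be either load, and set
$$\mu=\frac1{3\kappa},\qquad m_e=\lceil384\Lambda N_e\rceil,\qquad T=1+\lfloor14\sqrt{L\kappa}\rfloor .$$
Take a common multiple $K$ of all the $m_e$ and of $T(T+1)/2$, so large that
$$\beta:=\mu K/32\ \ge\ 2\Big(\sum a_e\Big)^2/\mu.$$
Then $K_1=2K/(T(T+1))$ satisfies $K_1L\le\beta$. Define the skew operators $S_ez=(M_e^\top y,-M_ex)$ and $S=\sum S_e$, and let $G=\partial g\times\partial h^*$.

An epoch starts at $z^0$ and has $K$ steps. They are grouped into stages $s=1,\dots,T$, where stage $s$ has $sK_1$ steps. Let $\bar x_s$ be the mean of the primal iterates of stage $s$. With $\bar x_0=\tilde x_0=x^0$, put
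$$w_s=\frac{(s-1)\tilde x_{s-1}+2\bar x_{s-1}}{s+1},\qquad \tilde x_s=\frac{(s-1)\tilde x_{s-1}+2\bar x_s}{s+1}.$$
A step $t$ in stage $s$ defines $z^t$ by
$$0\in G(z^t)+\mu(z^t-z^0)+\beta(z^t-z^{t-1})+u^t+\Big(\nabla f(w_s)+\tfrac{2L}s(x^t-\bar x_{s-1}),\,0\Big).\tag{3.1}$$
Here $u^t$ is an explicit substitute for $Sz^t$, specified below. A step therefore needs one proximal evaluation of $g$ and one of $h^*$. The epoch returns $z^+=K^{-1}\sum_{t=1}^Kz^t$.

Let $z^\circ$ be the point of Fact 1, and write $\zeta^t=z^t-z^\circ$.

**Lemma 1.** Suppose that
$$\mathbb E\sum_t\langle\beta(z^t-z^{t-1})+u^t-Sz^\circ,\zeta^t\rangle\ge-\beta\|\zeta^0\|^2-\frac\mu2\,\mathbb E\sum_t\|\zeta^t\|^2.\tag{3.2}$$
Then $\mathbb E\operatorname{dist}(z^+,Z^*)^2\le\frac12\operatorname{dist}(z^0,Z^*)^2$.

*Proof.* Let $\phi(x)=f(x)-f(x^\circ)-\langle\nabla f(x^\circ),x-x^\circ\rangle\ge0$. The descent lemma at $w_s$ and convexity give
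$$\tfrac{s(s+1)}2\phi(\tilde x_s)-\tfrac{s(s-1)}2\phi(\tilde x_{s-1})\le s\langle\nabla\phi(w_s),\bar x_s-x^\circ\rangle+L\|\bar x_s-\bar x_{s-1}\|^2.$$
By Jensen's inequality, the sum over stage $s$ of $\langle\nabla\phi(w_s)+\frac{2L}s(x^t-\bar x_{s-1}),x^t-x^\circ\rangle$ is at least $K_1$ times
$$s\langle\nabla\phi(w_s),\bar x_s-x^\circ\rangle+L\|\bar x_s-\bar x_{s-1}\|^2+L\|\bar x_s-x^\circ\|^2-L\|\bar x_{s-1}-x^\circ\|^2.$$
Telescoping shows that the sum over all stages is at least $-K_1L\|\zeta^0\|^2\ge-\beta\|\zeta^0\|^2$.

Subtract the inclusion defining $z^\circ$ from (3.1), pair with $\zeta^t$, and use the monotonicity of $G$. With (3.2), this gives
$$\frac\mu2\,\mathbb E\sum_t\|\zeta^t\|^2\le2\beta\|\zeta^0\|^2.$$
Hence $\mathbb E\|z^+-z^\circ\|^2\le\|\zeta^0\|^2/8$. By (2.1), $\operatorname{dist}(z^\circ,Z^*)\le\|\zeta^0\|/3$. The claim follows from Fact 1 and $2(\frac18+\frac19)<\frac12$. ∎

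### 3.2 The deterministic method

Take $\Lambda=\Lambda_{\rm det}$. Apply Fact 2 to $\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ to obtain positive weights $q_v$ on the lines. If piece $e$ joins the lines $v,v'$, let $B_e$ multiply block $v$ by $2a_eq_{v'}/q_v$, block $v'$ by $2a_eq_v/q_{v'}$, and all other blocks by zero. Then
$$|\langle S_ez,z'\rangle|\le\tfrac12\|z\|_{B_e}\|z'\|_{B_e},\qquad \sum_eB_e\preceq\sum_e\frac K{m_e}B_e\preceq\beta I.\tag{3.3}$$

For piece $e$, divide the epoch into $m_e$ equal periods. Let $\bar z_e$ be the mean of the iterates in the last completed period, and $\bar z_e'$ the mean in the period before it. Missing means are set to $z^0$. Take
$$u^t=\sum_e\big[S_e(2\bar z_e-\bar z_e')+B_e(z^{t-1}-\bar z_e)\big].$$
This needs $m_e$ calls to piece $e$.

**Lemma 2.** This choice satisfies (3.2).

*Proof.* Write
$$\beta(z^t-z^{t-1})+u^t=\Big(\beta I-\sum_eB_e\Big)(z^t-z^{t-1})+\sum_e\big[S_e(2\bar z_e-\bar z'_e)+B_e(z^t-\bar z_e)\big].$$
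The first term contributes at least $-\frac\beta2\|\zeta^0\|^2$ to (3.2), by telescoping.

Fix $e$. Let $\bar\zeta_m$ be the mean of $\zeta^t$ in period $m$, with $\bar\zeta_0=\bar\zeta_{-1}=\zeta^0$, and let $\Delta_m=\bar\zeta_m-\bar\zeta_{m-1}$. By (3.3),
$$\Psi_m=\tfrac12\|\bar\zeta_m\|_{B_e}^2+\tfrac14\|\Delta_m\|_{B_e}^2-\langle S_e\Delta_m,\bar\zeta_m\rangle\ge0.$$
By skewness, Jensen's inequality and (3.3), the mean contribution of piece $e$ during period $m$ is at least
$$\langle S_e(\Delta_{m-1}-\Delta_m)+B_e\Delta_m,\bar\zeta_m\rangle\ge\Psi_m-\Psi_{m-1}.$$
Its total contribution is therefore at least $-\frac K{2m_e}\|\zeta^0\|_{B_e}^2$. Sum over $e$ and use (3.3). ∎

### 3.3 The randomized method

Take $\Lambda=\Lambda_{\rm ran}$ and $p_e=m_e/K$. Now let $B_e$ multiply the two blocks of $e$ by $4a_e^2/(\beta p_e)$, and the others by zero. The definition of the load gives
$$\sum_eB_e\preceq\sum_eB_e/p_e\preceq\tfrac\beta4I.\tag{3.4}$$

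Each piece stores a snapshot $\hat z_e$, initially $z^0$, and the product $S_e\hat z_e$. At step $t$, draw independent Bernoulli variables $\chi_e$ with means $p_e$, and take
$$u^t=\sum_e\Big[S_e\hat z_e+\frac{\chi_e}{p_e}S_e(z^{t-1}-\hat z_e)+B_e(z^{t-1}-\hat z_e)\Big].$$
If $\chi_e=1$, replace $\hat z_e$ by $z^{t-1}$. This needs $m_e+1$ calls to piece $e$ in expectation.

**Lemma 3.** This choice satisfies (3.2).

*Proof.* Condition on the past before step $t$. Put
$$\Delta=z^t-z^{t-1},\qquad d=\sum_eB_e(z^{t-1}-\hat z_e),\qquad R=\sum_e\|z^{t-1}-\hat z_e\|_{B_e}^2.$$
Then $u^t=Sz^{t-1}+d+\eta$, where $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2\le\beta R/4$. By (3.4) and Cauchy–Schwarz, $\|d\|^2\le\beta R/4$. We have
$$\begin{aligned}
\langle\beta\Delta,\zeta^t\rangle&=\tfrac\beta2\big(\|\zeta^t\|^2-\|\zeta^{t-1}\|^2+\|\Delta\|^2\big),\\
\langle S\zeta^{t-1},\zeta^t\rangle&=-\langle S\Delta,\zeta^t\rangle\ge-\tfrac\mu2\|\zeta^t\|^2-\tfrac\beta4\|\Delta\|^2,\\
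\mathbb E\langle d+\eta,\zeta^t\rangle&\ge\langle d,\zeta^{t-1}\rangle-\tfrac R2-\tfrac\beta4\mathbb E\|\Delta\|^2.
\end{aligned}$$
Moreover,
$$\langle d,\zeta^{t-1}\rangle-\tfrac R2=\tfrac12\sum_e\big(\|\zeta^{t-1}\|_{B_e}^2-\|\hat z_e-z^\circ\|_{B_e}^2\big).$$
This is the expected increment of $\Phi=\sum_e\|\hat z_e-z^\circ\|_{B_e}^2/(2p_e)\ge0$. Initially $\Phi\le\beta\|\zeta^0\|^2/8$. Adding the three relations and telescoping proves (3.2). ∎

Lemmas 1–3 give the following result.

**Theorem 1 (Upper bound).** On Problem 1, each epoch halves $\mathbb E\operatorname{dist}(z,Z^*)^2$. It uses at most $384\Lambda N_e+2$ calls to piece $e$ in expectation, and at most $1+14\sqrt{L\kappa}$ gradients. The method is deterministic for $\Lambda=\Lambda_{\rm det}$ and randomized for $\Lambda=\Lambda_{\rm ran}$.

## 4 Lower bound analysis

### 4.1 The constant of metric subregularity

All our difficult problems reduce to square linear systems.

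**Lemma 4.** Let $J_1,J_2$ be linear isometric embeddings into $\mathcal X,\mathcal Y$, and suppose that $M'=J_2^\top MJ_1$ is invertible. Take $f=0$, let $g$ be the indicator of the range of $J_1$, and let $h$ be the indicator of $\{w:J_2^\top w=b\}$. Then $Z^*=\{(J_1M'^{-1}b,0)\}$, and (2.1) holds with $\kappa=\|M'^{-1}\|$.

*Proof.* The set $F(z)$ is empty unless $z=(J_1\xi,J_2\eta)$. In that case $(J_1^\top,J_2^\top)$ maps each of its elements to $(M'^\top\eta,\ b-M'\xi)$. ∎

When $J_1$ and $J_2$ are identities, $g=0$ and $h=\mathcal I_b$.

### 4.2 Difficult constraints for deterministic methods

We start from the matrix $\psi I-\text{shift}$ of [Report]. Pieces that the method has neglected for some time will modify the part of the shift that it has already explored. The solution then decays more slowly, while the bound on the inverse is unchanged.

Let $\delta_0,\delta_1,\dots$ be basis vectors. A *segment* on $[p,q)$ is an isometry $U$ from $\operatorname{span}(\delta_p,\dots,\delta_{q-1})$ onto $\operatorname{span}(\delta_{p+1},\dots,\delta_q)$. Write $Ux=Ax+\langle\gamma,x\rangle\delta_q$ with $Ax\perp\delta_q$. Its *transmission* is
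$$\Gamma(\psi)=\langle\gamma,(\psi I-A)^{-1}\delta_p\rangle,\qquad\psi>1.$$
The segment is *admissible with delay* $\tau$ if $\Gamma\ge0$ on $(1,\infty)$ and
$$\tau=\lim_{\psi\downarrow1}\frac{1-\Gamma(\psi)}{\psi-1}<\infty.$$

The unit segment $\delta_p\mapsto\delta_{p+1}$ has $\Gamma=1/\psi$ and delay $1$. When adjacent segments are joined, forward substitution shows that their transmissions multiply. So admissibility is preserved and delays add.

**Lemma 5 (Compression).** Let $U$ be admissible with delay $\tau$.

(a) $Q(\psi):=\dfrac{1-\Gamma(\psi)}{1+\Gamma(\psi)}$ satisfies $0\le Q(\psi)\le(\psi-1)\tau/2$.

(b) Suppose $\tau\le\theta$ and $16\le\theta'\le\theta$. Then there is an admissible segment $U'$ on the same interval, with delay at most $\theta'$ and $\|U'-U\|\le32(1/\theta'-1/\theta)$.

*Proof.* We use the classical spectral representation of [Clark 1972], which we derive here. The matrix $O=A-\delta_p\gamma^\top$ is orthogonal. The correspondence $U\leftrightarrow O$ is a distance-preserving bijection between segments and orthogonal matrices.

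The vector $x=(\psi I-A)^{-1}\delta_p$ satisfies $(\psi I-O)x=(1+\Gamma)\delta_p$ and $\langle\delta_p,x\rangle=1/\psi$. Hence
$$Q(\psi)=\langle\delta_p,(\psi I+O)(\psi I-O)^{-1}\delta_p\rangle.$$
Decompose $O$ into rotations by angles $\varphi\in[0,\pi]$, counting the eigenvalues $\pm1$ as angles $0,\pi$. Let $\nu$ be the distribution of $u=\sin(\varphi/2)$, weighted by the squared components of $\delta_p$. Then
$$Q(\psi)=\sigma\sqrt{1+\sigma^2}\int\frac{d\nu(u)}{\sigma^2+u^2},\qquad\sigma=\frac{\psi-1}{2\sqrt\psi}.\tag{4.1}$$
Letting $\psi\downarrow1$ gives $\tau=\int u^{-2}d\nu$. Since $\sigma\sqrt{1+\sigma^2}=(\psi^2-1)/(4\psi)\le(\psi-1)/2$, part (a) follows.

For (b), assume $\tau>\theta'$. Admissibility gives $Q\le1$, so $\int(\sigma^2+u^2)^{-1}d\nu\le1/\sigma$ for every $\sigma>0$. With $\sigma=4/\tau\le1/4$, we obtain
$$\int_{u>\sigma}u^{-2}d\nu\le2/\sigma=\tau/2.$$
Keep the invariant planes of $O$, but replace every $u\le\sigma$ by $\lambda u$, where $1\le\lambda\le2$. By (4.1), $Q$ does not increase, so the new segment is admissible. Its delay $\tau_\lambda$ is continuous in $\lambda$, and
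$$\tau-\tau_\lambda\ge\tfrac\tau2(1-\lambda^{-2})\ge\tfrac38\tau(\lambda-1).$$
Since $d\varphi/du\le3$ for $u\le1/2$, the change in $U$ has norm at most
$$12(\lambda-1)/\tau\le32(1/\tau_\lambda-1/\tau).$$
Repeat with $\lambda=2$, choosing a smaller $\lambda$ at the last step so as to reach $\theta'$. This terminates because $\tau_2\le5\tau/8$. The norm bounds telescope. ∎

**Proposition 1.** Let $\Lambda=\Lambda_{\rm det}\ge C_0$. There is a probability vector $\pi$ on the pieces with the following property. If a deterministic method satisfies $\sum\pi_en_e/N_e\le k$ on all instances, then some instance with a unique solution $z^*\ne0$ has
$$\|\hat z-z^*\|^2\ge c\,e^{-Ck/\Lambda}\|z^*\|^2.$$
For a plain sum, $\pi_e\propto a_e/N_e$, and the instance has $f=g=0$ and $h=\mathcal I_b$.

*Proof.* **Step 1: reduction to a plain sum.** Let $u,v$ be nonnegative unit vectors with $u^\top Wv=\|W\|$. Consider a plain sum $M'=\sum M'_e$ with bounds $a_eu_{i(e)}v_{j(e)}$. Its load is $\Lambda$. Set
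$$M_e=\frac{M'_e}{u_{i(e)}v_{j(e)}},\qquad J_1\xi=(v_j\xi)_j,\qquad J_2\eta=(u_i\eta)_i.$$
Pieces whose new bound vanishes are set to zero and ignored. Then $J_2^\top MJ_1=M'$, and calls to $M_e$ are equivalent to calls to $M_e'$. By Lemma 4, it suffices to treat plain sums.

Put
$$\omega=\tfrac14\sum a_e,\qquad\alpha_e=\frac{a_e}{4\omega},\qquad\rho=\frac1{\omega\kappa},\qquad\psi=1+\rho,\qquad s=\sum\frac{\alpha_e}{N_e}=\frac{\Lambda\rho}4.$$
Since $s\le1$, we have $\psi\le2$. Give each call to $e$ the *price* $\alpha_e/N_e^2$. With $\pi_e=\alpha_e/(sN_e)$, the total price of a run is at most $ks$. In particular, the number of calls is bounded independently of the dimension.

**Step 2: nested intervals.** Level $l\ge0$ consists of the pieces with $2^l\le N_e<2^{l+1}$. Let $A_l$ be the sum of their weights $\alpha_e$, so that $s\le\sum A_l2^{-l}\le2s$.

*Keep* level $l$ if $A_l>0$ and $A_l3^{-l}\ge A_{l'}3^{-l'}$ for all $l'>l$. A nonempty discarded level $l$ and the next kept level $l'$ satisfy $A_l2^{-l}\le(2/3)^{l'-l}A_{l'}2^{-l'}$. Therefore
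$$\sum_{l\text{ kept}}A_l2^{-l}\ge\frac s3,\qquad\sum_{l'\ge l}A_{l'}4^{-l'}\le4A_l4^{-l}\quad\text{for kept }l.\tag{4.2}$$

Number the calls $t=1,2,\dots$, and treat the output as a final time $t_*$. We divide $[0,t_*)$ online into *rounds*. A round starting at $p$ ends at the first time $t$ for which the calls in $(p,t]$ cost more than $s$, or at $t_*$. There are at most $k+1$ rounds, and the calls at the interior times of a round cost at most $s$.

Each kept level also divides time into intervals. An interval of level $l$ starting at $p$ ends at the first time $t>p$ at which one of the following holds:

(i) the distinct level-$l$ pieces called in $(p,t]$ have total weight above $A_l/2$;

(ii) the round, or an interval of a lower kept level, ends.

These partitions are nested, with higher levels finer. For each interval $[p,t)$ of level $l$, the level-$l$ pieces not called in $(p,t)$ weigh at least $A_l/2$. Call them *idle* for that interval.

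Fix a round. Let $I_l$ be its number of level-$l$ intervals, and $E_l$ its number of interior endings of type (i) at level $l$. Each such ending consumes level-$l$ calls of price at least $A_l4^{-l}/8$. Hence $\sum E_lA_l4^{-l}\le8s$.

Also $I_l\le1+\sum_{l'\le l}E_{l'}$, so (4.2) gives $\sum I_lA_l4^{-l}\le2s+32s$. By Cauchy–Schwarz,
$$\sum_{l\text{ kept}}\frac{A_l}{I_l}\ge\frac{(s/3)^2}{34s}=\frac s{306}.\tag{4.3}$$

**Step 3: the matrices.** Work in the sum of a long chain $\delta_0,\delta_1,\dots$ and a large padding space. Initially, $U$ is the shift on the chain and is zero on the last chain vector and on the padding. Initially $M_e=\frac{a_e}4(\psi I-U)$, which has norm at most $3a_e/4$. Take $b=\omega\delta_0$.

Give each unit segment the nominal delay $32$. At time $t$, before answering, process the intervals that end at $t$, from the highest level to the lowest.

For an interval of level $l$, let $\theta$ be the sum of the nominal delays of its children. These are the intervals of the next kept level that it contains, or its unit segments if $l$ is the highest level. Define its nominal delay $\theta'$ by
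$$1/\theta'=1/\theta+A_l/64.$$
Inductively $1/\theta'\le1/32+\sum_lA_l/64\le1/16$. Lemma 5(b) makes the true delay at most $\theta'$, by a change $\Delta U$ of norm at most $A_l/2$.

Distribute $-\omega\Delta U$ among the idle pieces in proportion to $\alpha_e$. Each receives a matrix of norm at most $\omega\alpha_e=a_e/4$. The matrices received by a given piece belong to disjoint intervals, so they have orthogonal domains and orthogonal ranges. At all times, therefore,
$$\|M_e\|\le a_e,\qquad M=\omega(\psi I-U),\qquad\|U\|\le1,\qquad\|M^{-1}\|\le\frac1{\omega\rho}=\kappa.$$

**Step 4: consistency of the answers.** We choose the orthonormal basis during the run, as in [Nemirovsky 1992]. Before time $t$, only $\delta_0,\dots,\delta_{t-1}$ and some padding vectors have been fixed. Put the new components of the two query vectors into the padding, and then choose $\delta_t$ orthogonal to everything fixed so far.

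The changes already assigned to the called piece lie in intervals within $[0,t)$, so the answer involves only fixed vectors. A later change of this piece lies in an interval $[p,q)$ with $q>t$ for which the piece is idle. This forces $p\ge t$. Such a change and its transpose annihilate the query vectors, so all answers agree with the final instance.

A run can be completed into an instance at any moment, so the method must respect its budget. Its output is treated like a query. Thus $\hat x\perp\delta_t$ for all $t\ge t_*$.

**Step 5: the solution.** Consider one round. The function $\theta\mapsto(1/\theta+A_l/64)^{-1}$ is concave. By Jensen's inequality, level $l$ increases the reciprocal of the round's total nominal delay by at least $A_l/(64I_l)$. By (4.3), the round has delay at most
$$64\cdot306/s\le C_0/(\Lambda\rho).$$
Lemma 5(a) gives $Q\le C_0/(2\Lambda)\le1/2$, so the round has transmission $(1-Q)/(1+Q)\ge e^{-3Q}$. The transmission of $[0,t_*)$ is therefore
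$$\Gamma\ge\exp\big(-3C_0(k+1)/(2\Lambda)\big).$$

The solution satisfies $\psi x^*=\delta_0+Ux^*$ with $Ux^*\perp\delta_0$. Hence $\|x^*\|^2\le1/(\psi^2-1)$. Beyond $t_*$ the shift is untouched, so $x^*_{t_*+j}=\Gamma\psi^{-j-1}$ for $j\ge0$. For a sufficiently long chain,
$$\|\hat x-x^*\|^2\ge\frac{\Gamma^2}{2(\psi^2-1)}\ge\frac{\Gamma^2}2\|x^*\|^2.$$
Since $y^*=0$ and $\Lambda\ge C_0$, the claim follows. ∎

### 4.3 Difficult constraints for randomized methods

Against randomization, the instance must be fixed in advance. We replace the chain by a tree of words whose letters are pieces. A method will reach only those words that are subsequences of its sequence of calls.

**Lemma 6.** Let a finite sequence contain each letter $e$ exactly $n_e$ times. Draw an infinite word with independent letters of law $p$. The longest prefix that is a subsequence of the given sequence has expected length at most
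$$2\Big(\sum_e\frac{p_e}{n_e+1}\Big)^{-1}.$$

*Proof.* Let the sequence be $e_1,\dots,e_m$, and let $V_s$ be the expected length for $e_{s+1},\dots,e_m$. Then $V_s$ is nonincreasing and $V_m=0$. Let $\nu(s,e)$ be the first position of $e$ after $s$, or $m$ if there is none. Greedy matching gives
$$V_s\le1+\sum_ep_eV_{\nu(s,e)}.$$
For $x\in(0,V_0]$, let $\ell_e(x)$ be the largest element of $\{0\}\cup\{V_r:e_r=e\}$ that is less than $x$. On $(V_{s+1},V_s]$ it equals $V_{\nu(s,e)}$. Hence $\sum_ep_e(x-\ell_e(x))\le1$.

The set defining $\ell_e$ cuts $(0,V_0]$ into at most $n_e+1$ intervals, so
$$\int_0^{V_0}(x-\ell_e(x))\,dx\ge\frac{V_0^2}{2(n_e+1)}.$$
Integrating the preceding inequality over $(0,V_0]$ proves the lemma. ∎

**Proposition 2.** Let $\Lambda=\Lambda_{\rm ran}\ge5$. There is a probability vector $\pi$ on the pieces with the following property. If a randomized method satisfies $\mathbb E\sum\pi_en_e/N_e\le k$ on all instances, then some instance with a unique solution $z^*\neq0$ has
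$$\mathbb E\|\hat z-z^*\|^2\ge c\,e^{-Ck/\Lambda}\|z^*\|^2.$$
For a plain sum, $\pi_e\propto(a_e/N_e)^2$, and the instance has $f=g=0$ and $h=\mathcal I_b$.

*Proof.* Choose a line attaining $\Lambda$, and set all pieces outside it to zero. We may assume that it is a column. Indeed, when $f=0$, the exchange $(x,y,g,h^*,M)\mapsto(y,x,h^*,g,-M^\top)$ only permutes the components of $F$. From now on, $e$ ranges over this column.

**Step 1: the tree.** Put
$$\mu=\frac5\kappa,\quad r_e=\frac{\Lambda N_e}\kappa,\quad\pi_e=\frac{a_e^2}{r_e^2},\quad\omega=\sum\pi_er_e,\quad p_e=\frac{\pi_er_e}\omega,\quad t=\Big\lceil\kappa\omega\Big(1+\frac{4(2k+1)}\Lambda\Big)\Big\rceil.$$
Both $\pi$ and $p$ are probability vectors. We have $\omega\ge\min r_e\ge\mu$, and $\omega\le\|a\|_2$ by Cauchy–Schwarz.

Index coordinates by the words $w$ of length at most $2t$. Let $P_e\delta_w=\sqrt{p_e}\,\delta_{we}$, with value zero when $w$ has length $2t$. Then $P=\sum P_e$ has norm at most $1$. Let $D$ be diagonal, with $d_\varnothing=\omega$ and $d_{we}=\min(\omega,r_e)$. Define
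$$H=\mu I+D,\qquad K_e=D^{1/2}P_eD^{1/2},\qquad B=H-\sum K_e.$$
Then $\|H\|\le2\|a\|_2$ and $\|K_e\|^2\le p_e\omega r_e=a_e^2$. Since $B=\mu I+D^{1/2}(I-P)D^{1/2}$, we also have $\langle Bx,x\rangle\ge\mu\|x\|^2$.

**Step 2: realization in the splitting.** Decompose the target space of $B$ as $Y=\bigoplus Y_e$ according to the last letter, placing the empty word in any one summand. Let $\lambda_e=a_e/\|a\|_2$.

For a plain sum, take $M_e=(\lambda_e^2H-K_e)/5$. For a general splitting, give piece $e$ a private copy of $Y_e\oplus Y$ inside its row, and take
$$M_ex=\tfrac{\sqrt2}5(-K_ex,\ \lambda_eHx),\qquad J_2\eta=\tfrac1{\sqrt2}(\eta_e,\ \lambda_e\eta)_e,\qquad J_1=I.$$
In both cases $\|M_e\|\le a_e$ and $M'=B/5$. Lemma 4 gives (2.1).

**Step 3: the explicit solution.** Take $b=\sqrt\omega\,\delta_\varnothing/5$. Forward substitution gives
$$(x_w^*)^2=\frac{p(w)}{d_w}\prod_{w'\text{ prefix of }w}\Big(1+\frac\mu{d_{w'}}\Big)^{-2}.$$
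Here $p(w)$ is the product of the letter probabilities, and the prefixes include $\varnothing$ and $w$. Also $\mu\|x^*\|^2\le\sqrt\omega\,x^*_\varnothing\le1$, so $\|x^*\|^2\le\kappa/5$.

Consider any sequence of calls with $\sum\pi_en_e/N_e\le2k$. Call a word *unreached* if it is not a subsequence of it. By Jensen's inequality and $N_e\ge1$,
$$\sum\frac{p_e}{n_e+1}=\frac\Lambda{\kappa\omega}\sum\frac{\pi_eN_e}{n_e+1}\ge\frac\Lambda{\kappa\omega(2k+1)}.$$
By Lemma 6 and Markov's inequality, the length-$t$ prefix of a random word is unreached with probability at least $1/2$.

Next, $\sum p_e/\min(\omega,r_e)\le2/\omega$. So the sum of $1/d_{w'}$ over the prefixes of length at most $2t$ has mean at most $5t/\omega$. It is at most $20t/\omega$ with probability at least $3/4$.

Both events hold with probability at least $1/4$. Summing over the lengths $t,\dots,2t$ and using $t\ge\kappa\omega$, we get
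$$\sum_{w\text{ unreached}}(x_w^*)^2\ge\frac t{4\omega}e^{-40\mu t/\omega}\ge c\,e^{-Ck/\Lambda}\|x^*\|^2.\tag{4.4}$$

**Step 4: arbitrary queries.** This step is close in spirit to the reduction to block Krylov methods in [Chewi et al. 2023].

Replace every coordinate by a row vector in $\mathbb R^m$, with all operators acting on the left. Replace $b$ by $b\iota^\top$ for a fixed unit vector $\iota\in\mathbb R^m$. The solution becomes $x^*\iota^\top$. Rotate the enlarged primal space and each enlarged $Y_e$ by independent Haar orthogonal maps, using the same map on all copies of $Y_e$. These rotations leave $J_2$ unchanged, so $h$ discloses only the rotated right-hand side.

Stop the method if its weighted count is about to exceed $2k$. This happens with probability at most $1/2$. The number of calls is now bounded independently of $m$.

By Fact 3, we can reveal the rotations progressively:

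- When the method submits a direction on which a rotation is not yet revealed, generate its preimage by orthonormalizing a fresh Gaussian matrix against the revealed preimages.
- When the right-hand side or an answer contains a new direction, draw its image uniformly in the remaining orthogonal complement.

The output counts as a submission. Draw all the Gaussian matrices beforehand, and let $\mathcal G\subset\mathbb R^m$ be the span of their rows. This subspace has a rotation-invariant law, and its dimension is bounded independently of $m$. For large $m$, therefore, $\operatorname{dist}(\iota,\mathcal G)^2\ge1/2$ with probability at least $3/4$.

We claim that in every revealed preimage, the row of each currently unreached word lies in $\mathcal G$. This holds for the right-hand side and for the Gaussian matrices. It is preserved by linear combinations, by block projections, and by the diagonal operator $H$.

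The operator $K_e^\top$ moves row $we$ to row $w$, and $we$ is unreached whenever $w$ is. The operator $K_e$ moves row $w$ to row $we$. If $we$ is unreached after this call to $e$, then $w$ was unreached before it. The claim follows by induction.

With probability at least $1/4$, the method is not stopped and $\operatorname{dist}(\iota,\mathcal G)^2\ge1/2$. Its squared error is then at least half the left side of (4.4). Averaging over the rotations selects one fixed instance. ∎

### 4.4 Complexity bounds

**Theorem 2 (Optimal trade-off).** Fix any splitting, any $L\ge0$ and $\kappa>0$, and budgets $N_e\ge1$. Let $(\operatorname{Err},\Lambda)$ be either $(\operatorname{Err}_{\rm det},\Lambda_{\rm det})$ or $(\operatorname{Err}_{\rm ran},\Lambda_{\rm ran})$. If $\Lambda\ge C_0$, then for all $k\ge0$,
$$c\,e^{-Ck/\Lambda}\ \le\ \operatorname{Err}(k)\ \le\ 2\cdot2^{-k/(386\Lambda)}.$$
For a plain sum, both bounds also hold on the subclass $g=0$, $h=\mathcal I_b$.

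*Proof.* The budget allows $\lfloor k/(386\Lambda)\rfloor$ epochs of Theorem 1. The lower bounds follow from Propositions 1 and 2. ∎

In the corollaries, accuracy $\varepsilon$ means $\mathbb E\operatorname{dist}(\hat z,Z^*)^2\le\varepsilon^2\operatorname{dist}(0,Z^*)^2$, and $\varepsilon$ is below a universal constant.

**Corollary 1 (Optimal cost).** Consider a plain sum with $\kappa a_e\ge C_0$ for all $e$, in which a call to $e$ costs $c_e>0$. The optimal worst-case expected cost of accuracy $\varepsilon$ is
$$\Theta\Big(\kappa\Big(\sum(c_ea_e)^{1/2}\Big)^2\log\frac1\varepsilon\Big)\quad\text{for deterministic methods,}$$
$$\Theta\Big(\kappa\Big(\sum(c_ea_e)^{2/3}\Big)^{3/2}\log\frac1\varepsilon\Big)\quad\text{for randomized methods.}$$
The method may allocate its calls adaptively.

*Proof.* Let $p=1$ in the first case and $p=2$ in the second, and let $q=p/(p+1)$. Take the probability vector $\pi_e\propto(c_ea_e)^q$ and the budgets $N_e=\kappa a_e/(C_0\pi_e^{1/p})\ge1$.

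Then $\Lambda=C_0$, and $\pi$ is the vector of Proposition 1 or 2. Moreover $c_eN_e=\pi_e\Sigma$, where $\Sigma=(\kappa/C_0)(\sum(c_ea_e)^q)^{1/q}$. So the cost of any run is exactly $\Sigma\sum\pi_en_e/N_e$. Apply the propositions and Theorem 1. ∎

**Corollary 2 (Price of separating complexities).** Consider a plain sum with $n\ge C_0^2$ pieces and $\kappa a_e\ge1$ for all $e$. Let $R$ be the least factor such that accuracy $\varepsilon$ is attainable with $\mathbb En_e\le R\kappa a_e\log(1/\varepsilon)$ for every $e$. Then $R=\Theta(n)$ for deterministic methods and $R=\Theta(\sqrt n)$ for randomized methods.

*Proof.* Apply Theorem 2 with $N_e=\kappa a_e$. ∎

### 4.5 Comparisons and discussion

With one piece we recover the order $\kappa\|M\|\log(1/\varepsilon)$, which agrees with the lower bound of [Report] without strong convexity. The gradient count in Theorem 1 has the order of the classical lower bound for $L$-smooth, $1/\kappa$-strongly convex minimization [Nesterov 2018, Section 2.1.4].

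For equal norms $a$ and unit costs, Corollary 1 gives $n^2a\kappa$ and $n^{3/2}a\kappa$ calls per digit. Full products and variance reduction already attain these orders.

Unequal norms change the picture. By Hölder's inequality, $(\sum a_e^{2/3})^{3/2}\le\sqrt n\sum a_e$, and the right side is the coefficient in [Jin, Sidford, and Tian 2022]. For summable $a_e^{2/3}$, the improvement has order $\sqrt n$. For bilinear pieces, Corollary 2 replaces the factor $6^n$ of [Kovalev and Borodich 2024] by $n$. It also shows that this factor is necessary for deterministic methods even when the norms are geometrically separated.

Two restrictions deserve emphasis. With several rows or columns, our lower bounds use functions $g,h$ that couple the blocks. Separable subclasses can be easier, as in [Chambolle et al. 2018]. Also, the results count calls to the pieces and to $\nabla f$. The number of proximal steps is independent of the dimension, but we have not optimized it.

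## 5 Conclusions

For the class of Problem 1, the feasible budgets are described up to constants by one norm of the array $\kappa a_e/N_e$, whenever that norm is large. It is a spectral norm for deterministic methods and a largest row or column norm for randomized methods. The following questions remain open:

- the trade-off when $g$ and $h$ are separable over the blocks;
- the regime of small loads, where faster convergence is possible;
- the joint trade-off when proximal steps also have a budget.

## Bibliography

[Report] The source report, on lower complexity bounds for affinely constrained convex optimization under metric subregularity. See its Theorem 6, Section 4.6 and Chapter 6.

Alacaoglu, A., O. Fercoq, and V. Cevher (2020). "Random extrapolation for primal-dual coordinate descent". arXiv:2007.06528.

Alacaoglu, A. and Y. Malitsky (2022). "Stochastic variance reduction for variational inequality methods". COLT.

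Applegate, D., O. Hinder, H. Lu, and M. Lubin (2023). "Faster first-order primal-dual methods for linear programming using restarts and sharpness". Math. Program.

Carmon, Y., Y. Jin, A. Sidford, and K. Tian (2020). "Coordinate methods for matrix games". arXiv:2009.08447.

Chambolle, A., M. Ehrhardt, P. Richtárik, and C.-B. Schönlieb (2018). "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications". SIAM J. Optim.

Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan (2023). "Query lower bounds for log-concave sampling". FOCS.

Clark, D. N. (1972). "One dimensional perturbations of restricted shifts". J. Analyse Math.

Han, Y., G. Xie, and Z. Zhang (2021). "Lower complexity bounds of finite-sum optimization problems: the results and construction". arXiv:2103.08280.

Jin, Y., A. Sidford, and K. Tian (2022). "Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods". arXiv:2202.04640.

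Kovalev, D. and E. Borodich (2024). "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms". arXiv:2411.14601.

Lan, G. (2016). "Gradient sliding for composite optimization". Math. Program.

Liang, J., J. Fadili, and G. Peyré (2016). "Convergence rates with inexact non-expansive operators". Math. Program.

Malitsky, Y. and M. Tam (2020). "A forward-backward splitting method for monotone inclusions without cocoercivity". SIAM J. Optim.

Nemirovsky, A. (1992). "Information-based complexity of linear operator equations". J. Complexity.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer.

Nguyen, N. T., I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov (2026). "Complexity of multiblock convex-concave saddle-point problems with general smooth coupling". arXiv:2610.12656.

Ouyang, Y. and Y. Xu (2019). "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems". arXiv:1808.02901.

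Palaniappan, B. and F. Bach (2016). "Stochastic variance reduction methods for saddle-point problems". NeurIPS.

Rockafellar, R. T. (1976). "Monotone operators and the proximal point algorithm". SIAM J. Control Optim.

Zhou, Q. (2026). "Optimal oracle complexity for finite-sum monotone inclusions". arXiv:2610.05038.
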